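# Limits on the accuracy of the corrected $\chi^2$ distribution of $\mathbf X^{\mathrm T}\mathbf X$, with idempotent $\mathbb V$ and finitely many categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf X$ be $\sqrt n$ times the mean of $n$ independent copies of a random vector which takes $\nu+1\ge3$ values, has zero mean, and has an idempotent variance-covariance matrix of trace $k\ge1$. Zhang and Vrbik gave a $\frac1n$ correction to the limiting $\chi^2_k$ distribution of $\mathbf X^{\mathrm T}\mathbf X$. We determine how much can be gained by a fixed number of further corrections of the same kind. For every such population and all large $n$, the error of the CDF remains at least of order $n^{-\nu(k+1)/(4k)}$, in both the uniform and the $L^2$ norm. When the probabilities are rational and the expected frequencies are integers, it is also at least of order $n^{-1-(\nu-k)/2}$. In the $L^2$ norm these bounds are sharp up to logarithms. The Edgeworth series attains the first for almost every population, and the larger of the two for any rational probabilities and almost every choice of values. In the rational case with $\nu\le 2k-4$, the same is true in the uniform norm.

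## 1 Introduction

Suppose that $n$ independent observations fall into $p\ge3$ categories, with positive probabilities $\mathbf q=(q_1,\dots,q_p)$ and observed frequencies $n_1,\dots,n_p$. The vector $\mathbf Y$ with components
$$Y_i=\frac{n_i-nq_i}{\sqrt{nq_i}}$$
lies in the hyperplane $\mathcal H$ orthogonal to $(\sqrt{q_1},\dots,\sqrt{q_p})$, of dimension $\nu=p-1$. Let $\mathbb V$ be the orthogonal projection onto a $k$-dimensional subspace of $\mathcal H$, where $1\le k\le\nu$, and let $\mathbb W$ project onto its orthogonal complement in $\mathcal H$. Then $\mathbf X=\mathbb V\mathbf Y$ has the singular, idempotent variance-covariance matrix $\mathbb V$. We study the CDF $F_T$ of
$$T=\mathbf X^{\mathrm T}\mathbf X .$$
For $k=\nu$ this is Pearson's statistic. In general it is the sum of $k$ of its orthogonal components.

Every population of the abstract leads to such a $T$. Let the $i$th column of $\mathbb B$ be $\sqrt{q_i}$ times the $i$th possible value. The scaled sample mean is $\mathbb B\mathbf Y$, and since $\mathbb B\mathbb B^{\mathrm T}$ is idempotent we may take $\mathbb V=\mathbb B^{\mathrm T}\mathbb B$. "Almost every" will refer to Lebesgue measure for $\mathbf q$ and to the rotation-invariant distribution for $\mathbb V$.

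Writing $F_k$ for the $\chi_k^2$ CDF, we allow any approximation of the form
$$G(u)=\sum_{j=0}^{K}g_j\,F_{k+2j}(u-d),\qquad 0\le d\le 1. \tag{1}$$
Here $K$ is fixed, while $d$ and the real numbers $g_j$ may depend on $n$, $\mathbf q$ and $\mathbb V$ in any way. The formula of Zhang and Vrbik [1] has this form with $K=3$, and its higher-order extensions have it with larger $K$. Errors are measured on $[0,\infty)$, in the uniform norm $\|\cdot\|_\infty$ and the $L^2$ norm $\|\cdot\|_2$. Both dominate
$$\|f\|_*=\Big(\int_0^\infty f(u)^2e^{-u}\,du\Big)^{1/2}.$$

We want the smallest error which (1) can achieve. The answer, stated in full in Section 5, involves the two exponents
$$\theta_1=\frac{\nu(k+1)}{4k},\qquad \theta_2=1+\frac{\nu-k}{2}.$$
The first arises because only about $n^{\nu/2}$ likely values of $\mathbf X$ are spread over $k$ dimensions. The second arises because $T=|\mathbf Y|^2-|\mathbb W\mathbf Y|^2$. For rational $\mathbf q$, the first term moves in steps of order $\frac1n$, and only $\nu-k$ directions are available to smooth them out.

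Throughout, $n$ is sufficiently large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\mathbf q$, $k$ and $K$, except in almost-everywhere statements, where they may also depend on $\mathbb V$. Note that $\theta_1\le\nu/2$.

## 2 MGF of the error

The vector $\sqrt n\,\mathbf Y$ lies in a translate $L+\mathbf v$ of the lattice
$$L=\Big\{(a_i/\sqrt{q_i})_{i\le p}:\ \mathbf a\in\mathbb Z^p,\ \textstyle\sum a_i=0\Big\},$$
and we may take $\mathbf v=\mathbf 0$ when all $nq_i$ are integers. The dual lattice in $\mathcal H$ is
$$L^*=\Big\{\big(\sqrt{q_i}\,(b_i-\bar b)\big)_{i\le p}:\ \mathbf b\in\mathbb Z^p\Big\},\qquad \bar b=\textstyle\sum q_ib_i .$$
If the $q_i$ are rational with common denominator $D$, these formulas show that
$$L^*\subset D^{-2}L,\qquad D^2|\mathbf m|^2\in\mathbb Z\quad\text{for }\mathbf m\in L^*. \tag{2}$$

Let $\varphi$ be the standard Normal PDF on $\mathcal H$, and $|L|$ the covolume of $L$. We use the local Edgeworth theorem for lattice sums [3, Theorem 22.1]. It provides polynomials $P_j$, of degree at most $3j$, with the parity of $j$, and with $\int\varphi P_j=0$, such that $w=\varphi\cdot\big(1+\sum_{j=1}^{2\nu+1}n^{-j/2}P_j\big)$ satisfies
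$$\sum_{\mathbf x\in L+\mathbf v}\Big|\Pr(\sqrt n\,\mathbf Y=\mathbf x)-|L|\,n^{-\nu/2}w(\mathbf x/\sqrt n)\Big|=O(n^{-\nu-1}). \tag{3}$$

When $\varphi\cdot(1+\sum_j n^{-j/2}P_j)$ is integrated term by term over $|\mathbb V\mathbf y|^2\le u$, the odd terms drop out. We write $G_J(u)$ for the resulting series, taken up to and including the $n^{-J}$ term. Thus $G_1$ is the approximation of [1], whose constants $a$ and $d$ vanish for our $\mathbf X$.

### 2.1 Expanding MGF over the dual lattice

For $\operatorname{Re}\lambda\ge0$ put
$$z=x+iy=\frac1{1+2\lambda},$$
so that $|z|^2\le x\le1$. The MGF of $F_{k+2j}$, evaluated at $-\lambda$, is $z^{k/2+j}$. We need
$$R(z)=\int_{[0,\infty)}e^{-\lambda u}\,d(F_T-G_\nu)(u).$$

Let $f(\mathbf y)=e^{-\lambda|\mathbb V\mathbf y|^2}w(\mathbf y)$ and $\hat f(\boldsymbol\xi)=\int f(\mathbf y)e^{-2\pi i\boldsymbol\xi\cdot\mathbf y}d\mathbf y$. By (3) and Poisson summation,
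$$\mathbb E\,e^{-\lambda T}=\sum_{\mathbf m\in L^*}\chi(\mathbf m)\hat f(\sqrt n\,\mathbf m)+O(n^{-\nu-1}),\qquad \chi(\mathbf m)=e^{2\pi i\mathbf m\cdot\mathbf v}.$$
The $\mathbf m=\mathbf 0$ term is the MGF of $G_\nu$.

For real $z$, let $\mathbf Z$ be centered Normal with variance-covariance matrix $\Sigma=z\mathbb V+\mathbb W$. Completing the square gives
$$\hat f(\boldsymbol\xi)=z^{k/2}e^{-2\pi^2\boldsymbol\xi^{\mathrm T}\Sigma\boldsymbol\xi}\Big(1+\sum_jn^{-j/2}\,\mathbb E\,P_j(\mathbf Z-2\pi i\Sigma\boldsymbol\xi)\Big).$$
The expected values are polynomials in $z$ and $\Sigma\boldsymbol\xi$ with bounded coefficients, so the formula extends to complex $z$. In particular, the MGF of $G_\nu$ is $z^{k/2}\Pi_0(z)$, where $\Pi_0=1+O(\frac1n)$ is a polynomial of degree at most $3\nu$. Hence $G_\nu$ has the form (1).

Define
$$Q_{\mathbf m}(z)=2\pi^2n\big(z|\mathbb V\mathbf m|^2+|\mathbb W\mathbf m|^2\big).$$
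Since $|z|^2\le x$, we have $n|\Sigma\mathbf m|^2\le Q_{\mathbf m}(x)$. At $\boldsymbol\xi=\sqrt n\,\mathbf m$ the polynomials above are therefore $O(e^{Q_{\mathbf m}(x)/2})$. It follows that, uniformly in $z$ and $\mathbb V$,
$$R(z)=z^{k/2}\Big[\sum_{\mathbf m\ne\mathbf 0}\chi(\mathbf m)e^{-Q_{\mathbf m}(z)}+O\Big(n^{-1/2}\sum_{\mathbf m\ne\mathbf 0}e^{-Q_{\mathbf m}(x)/2}\Big)\Big]+O(n^{-\nu-1}). \tag{4}$$

### 2.2 Returning to CDF

Take any $G$ of the form (1), and put $\Delta=\|F_T-G\|_*+n^{-\nu-1}$. We show that $\Delta$ controls $R$. Let $R_G$ be defined like $R$, with $G$ in place of $G_\nu$.

The line $\lambda=\frac12+it$ is mapped to the circle $|z-\frac14|=\frac14$, with $|dz|\le dt/(2|\lambda|^2)$. Integration by parts gives $R_G=\lambda\int_0^\infty e^{-\lambda u}(F_T-G)\,du$, so Plancherel's identity yields
$$\oint|R_G|^2\,|dz|\le\pi\Delta^2 .$$
Gabriel's inequality [4] states that, for a bounded analytic function in a disc, the integral of its squared modulus along a convex curve in the disc is at most twice the integral along the boundary. For $0<x<\frac14$, the segment $|y|\le\sqrt x/2$ lies in our disc. Thus
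$$\int_{|y|\le\sqrt x/2}|R_G(x+iy)|^2\,dy\le2\pi\Delta^2. \tag{5}$$

To replace $R_G$ by $R$, assume without loss of generality that $K\ge3\nu$, and put $\Pi(z)=\sum g_jz^j$. Then
$$R-R_G=z^{k/2}\big(e^{-\lambda d}\,\Pi-\Pi_0\big).$$
For real $z\in[\frac15,\frac13]$, both $R_G$ and $R$ are $O(\Delta)$, by Cauchy–Schwarz and by (4) respectively. On that interval, therefore,
$$e^{\lambda d}+(e^{\lambda d}-1)(\Pi_0-1)+(\Pi_0-1-\Pi)=O(\Delta).$$

Take the difference of order $K+1$ at fixed, equally spaced values of $z$ in the interval. The third term disappears and the second gives $O(d/n)$. The first equals $e^{-d/2}\sum_j(d/2)^jz^{-j}/j!$, and gives a number of modulus $\gtrsim d$, because the differences of all $z^{-j}$ with $j\ge1$ have the same sign. Hence $d\lesssim\Delta$.

Consequently $\Pi-\Pi_0=O(\Delta)$ on the interval and, the degree being bounded, on $|z|\le1$. Since $|e^{-\lambda d}-1|\le d/|z|$, we obtain $|R-R_G|\lesssim\Delta|z|^{-1/2}$. Together with (5), this proves that for any fixed $\gamma\in(0,\frac12)$,
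$$\int_{\gamma\sqrt x\le|y|\le\sqrt x/2}|R(x+iy)|^2\,dy\lesssim\Delta^2\qquad(0<x<\tfrac14), \tag{6}$$
with a constant which also depends on $\gamma$.

## 3 Finding lower bounds

The factors $\chi(\mathbf m)$ in (4) could conceivably make the sum cancel. We exclude this first.

### 3.1 A series which cannot vanish

Write points of $\mathbb R^k\times\mathbb R^{\nu-k}$ as $\mathbf s=(\boldsymbol\xi,\boldsymbol\eta)$. Call an additive subgroup $\Lambda$ *normalized* if its non-zero points have length at least $1$, and one of them has $|\boldsymbol\xi|=1$ and $|\boldsymbol\eta|\le1$. For a character $\chi$ of $\Lambda$, put
$$S(\zeta)=\sum_{\mathbf s\in\Lambda\setminus\{\mathbf 0\}}\chi(\mathbf s)\,e^{-2\pi^2(\zeta|\boldsymbol\xi|^2+|\boldsymbol\eta|^2)}.$$
We claim that there is a $\delta_0>0$, depending only on $\nu$ and $k$, such that
$$\max_{1\le\zeta\le2}|S(\zeta)|\ge\delta_0 \tag{7}$$
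for every normalized $\Lambda$ and every $\chi$.

Suppose the maximum tends to zero along a sequence of pairs $(\Lambda,\chi)$. Any fixed ball contains a bounded number of points of these groups. A diagonal argument therefore gives a subsequence along which the points, and the values of $\chi$ at them, converge. The limit is again a normalized group, possibly of lower rank, with a character. The tails of the series are uniformly small, so the limiting $S$ vanishes on $[1,2]$.

In the span of the limiting group, choose orthonormal coordinates in which
$$|\boldsymbol\xi|^2=\sum\alpha_js_j^2,\qquad|\boldsymbol\eta|^2=\sum(1-\alpha_j)s_j^2,\qquad0\le\alpha_j\le1.$$
The group is normalized, so $\alpha=\max\alpha_j$ is positive. With $\beta_j=1+(\zeta-1)\alpha_j$,
$$1+S(\zeta)=\sum_{\mathbf s\in\Lambda}\chi(\mathbf s)\exp\Big(-2\pi^2\sum_j\beta_js_j^2\Big).$$
This series is analytic for $\operatorname{Re}\zeta>1-1/\alpha$, so it equals $1$ throughout that half-plane. Poisson summation in the span of $\Lambda$ turns the identity into
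$$\prod_j\beta_j^{1/2}=C\sum_{\mathbf y}\exp\Big(-\sum_j\frac{y_j^2}{2\beta_j}\Big), \tag{8}$$
where $C>0$ and $\mathbf y$ runs through a translate of the dual lattice.

Now choose $\zeta$ so that $1+(\zeta-1)\alpha=1/(1+i\tau)$, and let $\tau\to\infty$. The left side of (8) tends to zero. Each $\beta_j$ with $\alpha_j<\alpha$ has a positive limit, so by dominated convergence the right side equals
$$\sum_{\mathbf y}c_{\mathbf y}e^{-i\tau\omega_{\mathbf y}}+o(1),$$
with real $\omega_{\mathbf y}$ and positive, summable $c_{\mathbf y}$. By Dirichlet's simultaneous approximation theorem, this sum exceeds $\frac12\sum c_{\mathbf y}$ in modulus for arbitrarily large $\tau$. The contradiction proves (7).

### 3.2 Error due to the finite number of categories

Let $\mu$ be the smallest value of $|\mathbb V\mathbf m|$ among non-zero $\mathbf m\in L^*$ with $|\mathbb W\mathbf m|\le n^{-1/2}$. Discreteness of $L^*$ gives $\mu\gtrsim1$, and Minkowski's convex body theorem gives $\mu^k\lesssim n^{(\nu-k)/2}$. So $x_0=1/(n\mu^2)$ satisfies
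$$n^{-\nu/k}\lesssim x_0\lesssim n^{-1}.$$
By the choice of $\mu$, the group $\Lambda=\{(\mathbb V\mathbf m/\mu,\sqrt n\,\mathbb W\mathbf m):\mathbf m\in L^*\}$ is normalized. For $x\ge x_0$, the bracket in (4) is $S(z/x_0)+O(n^{-1/2})$. By (7), we can fix $x\in[x_0,2x_0]$ with $|S(x/x_0)|\ge\delta_0$.

We now spread this bound over many values of $y$. Apart from terms of total modulus at most $\delta_0/8$, the series $S((x+iy)/x_0)$ has at most $\ell_0$ terms, where $\ell_0$ depends only on $\nu$ and $k$. Each has modulus at most $1$ and depends on $y$ through a factor $e^{-i\omega y}$.

Cut the torus of these factors into a bounded number of boxes of side at most $\delta_0/(4\ell_0)$. One box is visited by a fixed proportion of $y\in[0,\sqrt x/2]$. Subtracting one such value of $y$ from the others, we get a subset of $|y|\le\sqrt x/2$ on which every factor is within $\delta_0/(4\ell_0)$ of $1$. Its measure is at least $4\gamma\sqrt x$, for some $\gamma=\gamma(\nu,k)>0$, and on it $|S((x+iy)/x_0)|\ge\delta_0/2$.

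A part of this subset of measure at least $2\gamma\sqrt x$ has $|y|\ge\gamma\sqrt x$. There (4) gives $|R|\gtrsim x^{k/4}$, the last remainder being negligible because $x^{k/4}\gtrsim n^{-\nu/4}$. By (6), $\Delta^2\gtrsim x^{(k+1)/2}\gtrsim n^{-2\theta_1}$. Hence
$$\|F_T-G\|_*\gtrsim n^{-\theta_1}. \tag{9}$$

### 3.3 Error due to rational probabilities

Now let all $nq_i$ be integers, so that $\chi\equiv1$ and (2) holds. If $\nu\ge2k$, then $\theta_2>\theta_1$ and (9) is already the stronger bound. We therefore assume $\nu<2k$.

Put
$$y_0=\frac{D^2}{\pi n},\qquad x=16y_0^2,$$
and consider $|y-y_0|\le\delta_1x$, where $\delta_1$ is a small constant. By (2), $2\pi^2ny_0|\mathbf m|^2$ is a multiple of $2\pi$. Idempotence gives $|\mathbb V\mathbf m|^2=|\mathbf m|^2-|\mathbb W\mathbf m|^2$, and so
$$\operatorname{Im}Q_{\mathbf m}(x+iy)\equiv2\pi^2n\big((y-y_0)|\mathbb V\mathbf m|^2-y_0|\mathbb W\mathbf m|^2\big)\pmod{2\pi}.$$
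The right side has modulus at most $(\delta_1+y_0)Q_{\mathbf m}(x)$. Whatever $\mathbb V$ may be, all significant terms of (4) thus point in nearly the same direction. More precisely, the bracket in (4) equals
$$\Theta(1)-1+O\big((\delta_1+n^{-1/2})\,\Theta(\tfrac12)\big),\qquad\Theta(s)=\sum_{\mathbf m\in L^*}e^{-sQ_{\mathbf m}(x)}.$$

By Poisson summation,
$$\Theta(s)=|L|\,(2\pi ns)^{-\nu/2}x^{-k/2}\sum_{\mathbf h\in L}\exp\Big(-\frac{|\mathbb V\mathbf h|^2/x+|\mathbb W\mathbf h|^2}{2ns}\Big).$$
This shows that $\Theta(\frac12)\le2^{\nu/2}\Theta(1)$, and that $\Theta(1)\gtrsim n^{k-\nu/2}\to\infty$. For small enough $\delta_1$ we conclude that
$$|R(x+iy)|\gtrsim n^{-k/2}\cdot n^{k-\nu/2}$$
on an interval of length $\asymp n^{-2}$ around $y_0=\sqrt x/4$. Now (6), with $\gamma=\frac18$, gives $\Delta^2\gtrsim n^{k-\nu-2}$. Hence
$$\|F_T-G\|_*\gtrsim n^{-\theta_2}. \tag{10}$$

## 4 Finding upper bounds

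We treat two cases together. In the *rational case*, $\mathbf q$ is fixed and rational. In the *generic case*, $\mathbf q$ is uniformly distributed over the part of the simplex where all $q_i\ge q_0$, for a small $q_0>0$. In both, given $\mathbf q$, the matrix $\mathbb V$ has the rotation-invariant distribution. In this section $\Pr$ and $\mathbb E$ refer to these random parameters. Constants in bounds on expected values depend only on the geometry of $L$, and are uniform over $q_i\ge q_0$.

Let $N$ be a power of $2$, with $N\le n<2N$. We bound the error by quantities which depend on $N$ but not on $n$. We write $A\lessapprox B$ for $A\lesssim B(\log N)^C$, with $C=C(\nu)$.

For a fixed unit vector $\mathbf e\in\mathcal H$ and $k<\nu$, the variable $|\mathbb V\mathbf e|^2$ has the Beta$(\frac k2,\frac{\nu-k}2)$ distribution. Therefore
$$\Pr(|\mathbb V\mathbf e|\le r)\lesssim r^k,\qquad\Pr(|\mathbb W\mathbf e|\le r)\lesssim r^{\nu-k}, \tag{11}$$
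and this is trivially true for $k=\nu$ as well.

Put $\rho(t)=R(1/(1-2it))$, the difference of the two characteristic functions. It is bounded. For $0\le t\le1$ it is $O(\min(t,N^{-\nu-1}))$, by boundedness of the first absolute moments and by (4). Plancherel's identity and Esseen's smoothing inequality [5] give, respectively,
$$\|F_T-G_\nu\|_2\lesssim\Big(\int_1^{N^\nu}|\rho|^2\frac{dt}{t^2}\Big)^{1/2}+N^{-\nu/2}, \tag{12}$$
$$\|F_T-G_\nu\|_\infty\lesssim\int_1^{N^\nu}|\rho|\frac{dt}t+N^{-\nu}\qquad(k\ge2). \tag{13}$$
The condition $k\ge2$ ensures that $G_\nu$ has a bounded density. We split both integrals at $t_0=N^{\nu/(2k)}$.

### 4.1 Low frequencies

For $1\le\tau\le t\le2\tau$ we have $x\ge1/(17\tau^2)$. By (4), $|\rho(t)|\lesssim A_\tau+N^{-\nu-1}$, where
$$A_\tau=\tau^{-k/2}\sum_{\mathbf m\ne\mathbf 0}\exp\Big(-\frac N4\Big(\frac{|\mathbf m|^2}{\tau^2}+|\mathbb W\mathbf m|^2\Big)\Big).$$
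By (11),
$$\mathbb EA_\tau\lesssim\tau^{-k/2}\sum_{\mathbf m\ne\mathbf 0}(\sqrt N|\mathbf m|)^{k-\nu}e^{-N|\mathbf m|^2/(4\tau^2)}\lesssim\tau^{k/2}N^{-\nu/2}.$$
Summing over powers of two $\tau\le t_0$, we bound the contributions to (12) and (13) by quantities with expected values
$$\mathbb E\sum_\tau\tau^{-1/2}A_\tau\lessapprox t_0^{(k-1)/2}N^{-\nu/2}=N^{-\theta_1},\qquad\mathbb E\sum_\tau A_\tau\lesssim N^{-\nu/4}. \tag{14}$$

### 4.2 High frequencies

For $t\ge t_0$, the characteristic function of $G_\nu$ is $O(t^{-k/2})=O(N^{-\nu/4})$. By (3), that of $T$ is
$$|L|\,n^{-\nu/2}\sum_{\mathbf x\in L+\mathbf v}w(\mathbf x/\sqrt n)\,e^{it|\mathbb V\mathbf x|^2/n}+O(n^{-\nu-1}).$$
We use Weyl's device of squaring the sum, as is customary for quadratic forms (see [6]). Call the two summation variables $\mathbf x$ and $\mathbf x+\mathbf h$, and put $s=t/(\pi n)$.

For fixed $\mathbf h\in L$, the phase is $2\pi s\,\mathbb V\mathbf h\cdot\mathbf x$ plus a constant. The weight is $\exp(-|\mathbf h|^2/(4n)-|\mathbf x+\mathbf h/2|^2/n)$ times a polynomial in $\mathbf x/\sqrt n$ and $\mathbf h/\sqrt n$ with bounded coefficients. Poisson summation in $\mathbf x$ thus bounds the squared modulus of the main term by a constant times
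$$n^{-\nu/2}\sum_{\mathbf h\in L}\ \sum_{\mathbf m\in L^*}\exp\big(-c|\mathbf h|^2/n-cn|\mathbf m-s\mathbb V\mathbf h|^2\big),$$
with an absolute $c>0$.

Put $H_0=\sqrt N\log N$, $\varepsilon=\log N/\sqrt N$ and
$$Z(s)=\#\{(\mathbf h,\mathbf m)\in L\times L^*:\ |\mathbf h|\le H_0,\ |\mathbf m-s\mathbb V\mathbf h|\le\varepsilon\}.$$
Pairs not counted here contribute $O(1)$ to the double sum, and $Z\ge1$. Therefore $|\rho(t)|^2\lesssim N^{-\nu/2}Z(s)$. With $s_0=t_0/(2\pi N)$, the high-frequency parts of the integrals in (12) and (13) are at most constants times
$$N^{-1-\nu/2}\int_{s_0}^{N^\nu}Z\,\frac{ds}{s^2}\qquad\text{and}\qquad N^{-\nu/4}\int_{s_0}^{N^\nu}\sqrt Z\,\frac{ds}s. \tag{15}$$

Write $Z=Z_1+Z_2$. In the rational case, $Z_2$ counts the pairs of non-zero parallel vectors. In the generic case, $Z_2=0$. We shall prove
$$\mathbb E\int_\sigma^{2\sigma}Z_1(s)\,ds\lessapprox\sigma\qquad(s_0\le\sigma\le N^\nu). \tag{16}$$
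Summing over $\sigma=s_0,2s_0,4s_0,\dots$, and using Cauchy–Schwarz for the second integral, this bounds the expected contributions of $Z_1$ to (15) by
$$\lessapprox N^{-\nu/2}/t_0=N^{-2\theta_1}\qquad\text{and}\qquad\lessapprox N^{-\nu/4}. \tag{17}$$

The only pair with $\mathbf h=\mathbf 0$ is $(\mathbf 0,\mathbf 0)$. By (11), the expected number of other pairs with $\mathbf m=\mathbf 0$ is
$$\lesssim\sum_{0<|\mathbf h|\le H_0}\Big(\frac{\varepsilon}{\sigma|\mathbf h|}\Big)^k\lessapprox N^{\nu/2}(N\sigma)^{-k}\lesssim1 .$$

Sort the remaining pairs into $O(\log^3N)$ classes, according to the dyadic sizes
$$|\mathbf h|\asymp H,\qquad|\mathbf m|\asymp M,\qquad\max\big(\varepsilon,\operatorname{dist}(\mathbf m,\mathbb R\mathbf h)\big)\asymp\delta .$$
Here $1\lesssim H\le H_0$, $M\gtrsim1$ and $\delta\ge\varepsilon$. Fix $\mathbf q$ and one pair. If it is counted for some $s\in[\sigma,2\sigma]$, then $|\mathbb V\mathbf h|\gtrsim M/\sigma$, so it is counted on a set of $s$ of measure $O(\sigma\varepsilon/M)$. Moreover, the direction of $\mathbb V\mathbf h$ must lie in a spherical cap of radius $O(\varepsilon/M)$ around that of $\mathbf m$.

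The last event has probability $O((\varepsilon/\delta)^{\nu-1})$. This is trivial unless $\delta/\varepsilon$ exceeds a large constant. If it does, the angle $\psi$ with $\mathbf h$ satisfies $\sin\psi\gtrsim\delta/M$ throughout the cap, and for $k=\nu$ the probability is zero. For $k<\nu$, the angle between $\mathbf h$ and $\mathbb V\mathbf h$ has density proportional to $\cos^{k-1}\psi\,\sin^{\nu-k-1}\psi$ on $(0,\frac\pi2)$. By symmetry around $\mathbf h$, the direction of $\mathbb V\mathbf h$ has density $\lesssim\sin^{1-k}\psi\le\sin^{1-\nu}\psi$ on the unit sphere. The cap has area $O((\varepsilon/M)^{\nu-1})$, and the bound follows.

Each pair thus contributes $O(\sigma\varepsilon^\nu M^{-1}\delta^{1-\nu})$ to (16). It remains to show that the number $B$ of pairs in one class, omitting those assigned to $Z_2$, satisfies
$$\mathbb EB\lessapprox N^{\nu/2}M\delta^{\nu-1}. \tag{18}$$

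### 4.3 Counting nearly parallel pairs

*Rational case.* By (2), both vectors have integer coordinates in a fixed basis of $D^{-2}L$. We may assume that $|h_1|\asymp H$ is the largest coordinate of $\mathbf h$. Fix $h_1$ and $m_1$, which can be done in $O(HM)$ ways, and let $e$ be their greatest common divisor.

The integers $h_1m_i-h_im_1$, for $2\le i\le\nu$, are $O(H\delta)$ and divisible by $e$. They are not all zero, since the vectors are not parallel. Hence $e\lesssim H\delta$, and each has $O(H\delta/e)$ possible values. Such a value determines $h_i$ modulo $h_1/e$, which leaves $O(e)$ choices of $(h_i,m_i)$. Altogether $B\lesssim HM(H\delta)^{\nu-1}$, which implies (18).

*Generic case.* If $\delta$ exceeds a small constant, each $\mathbf h$ has $O(M\delta^{\nu-1})$ partners by a volume comparison, and (18) follows. Otherwise, fix the integer vector $\mathbf a$ with $h_i=a_i/\sqrt{q_i}$, and put $r_0=M/H$.

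Up to sign, each partner $\mathbf m$ produces an interval of values $r\asymp r_0$, of length $\asymp\delta/H$, on which $|r\mathbf h-\mathbf m|\lesssim\delta$. As $\delta$ is small, different partners give disjoint intervals. Taking $r$ uniform on a suitable range $[r_0/C,Cr_0]$, independently of $\mathbf q$, we bound the expected number of partners by a constant times
$$\frac M\delta\,\Pr\big(\operatorname{dist}(r\mathbf h,L^*)\lesssim\delta\big).$$

Put $\omega_i=r/q_i$. By the description of $L^*$, this event forces $\omega_ia_i-\omega_pa_p$ to lie within $O(\delta)$ of an integer for each $i\le\nu$. The map $(r,\mathbf q)\mapsto\boldsymbol\omega$ is a diffeomorphism, with $1/r=\sum1/\omega_i$. So $\boldsymbol\omega/r_0$ has a bounded density with bounded support in $\mathbb R^p$. Integrating over $\omega_1,\dots,\omega_\nu$ first, we find that the probability is
$$\lesssim\prod_{i=1}^\nu\min\Big(1,\ \delta+\frac{\delta}{r_0|a_i|}\Big).$$
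Summed over $|a_i|\lesssim H$, each factor gives $O(1+\delta H\log N)\lessapprox\delta\sqrt N$, because $1/r_0\lesssim H$ and $\delta\ge\varepsilon$. The last coordinate $a_p$ is determined by the others. Thus $\mathbb EB\lessapprox(M/\delta)(\delta\sqrt N)^\nu$, which is (18). This completes the proof of (16).

### 4.4 Contribution of parallel pairs

Only the rational case is concerned. A pair counted by $Z_2$ can be written as $\mathbf h=\ell\mathbf g$ and $\mathbf m=j\mathbf g$, with non-zero $\mathbf g\in D^{-2}L$ and coprime integers $\ell\ge1$, $j\ne0$. The condition defining $Z$ becomes
$$(j-s\ell)^2|\mathbb V\mathbf g|^2+j^2|\mathbb W\mathbf g|^2\le\varepsilon^2 .$$
It implies $|\mathbb W\mathbf g|\le\varepsilon/|j|$, hence $|\mathbb V\mathbf g|\ge|\mathbf g|/2$, and then $|j-s\ell|\le2\varepsilon/|\mathbf g|$. In particular, $j$ is positive and at most a fixed power of $N$.

Fix $j$, $\ell$ and the dyadic size $r$ of $|\mathbf g|$, where $1\lesssim r\le H_0/\ell$. By (11), the expected number of such $\mathbf g$ with $|\mathbb W\mathbf g|\le\varepsilon/j$ is $O(r^k(\varepsilon/j)^{\nu-k})$. They can be counted only on a fixed interval on which $s\asymp j/\ell$ and $\int ds/s\lesssim\varepsilon/(jr)$.

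The expected contribution of $Z_2$ to the first expression in (15) is therefore
$$\lesssim N^{-1-\nu/2}\sum_{j,\ell,r}r^{k-1}\Big(\frac\varepsilon j\Big)^{\nu-k+1}\frac\ell j\ \lessapprox\ N^{-2\theta_2}\sum_{\ell\le H_0}\ell^{2-k}. \tag{19}$$
For $k\ge3$ this is $\lessapprox N^{-2\theta_2}$. For $k\le2$ it is $\lessapprox N^{(k-1)/2-\nu}\le N^{-2\theta_1}$.

For the second expression, where $k\ge2$, we use subadditivity and concavity of the square root. The expected contribution is
$$\lesssim N^{-\nu/4}\sum_{j,\ell,r}r^{k/2-1}\Big(\frac\varepsilon j\Big)^{1+(\nu-k)/2}\ \lessapprox\ N^{-\theta_2}\sum_{\ell\le H_0}\ell^{1-k/2}. \tag{20}$$
For $k\ge4$ this is $\lessapprox N^{-\theta_2}$. For $k=2,3$ it is $\lessapprox N^{k/4-\nu/2}\le N^{-\nu/4}$.

By Markov's inequality, each random quantity estimated in (14), (17), (19) and (20) exceeds $(\log N)^2$ times the bound on its mean with probability at most $(\log N)^{-2}$. These probabilities are summable over powers of two. By the Borel–Cantelli lemma, the bounds hold almost surely for all large $N$, with a higher power of the logarithm. We substitute them into (12) and (13) and, in the generic case, let $q_0\to0$ along a sequence.

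## 5 Conclusion

Inequalities (9) and (10), together with Section 4, prove the following.

**Theorem.** *Let $p\ge3$ and $1\le k\le\nu=p-1$, fix $K$, and put $\theta_1=\frac{\nu(k+1)}{4k}$ and $\theta_2=1+\frac{\nu-k}2$.*

*(a) For every $\mathbf q$ with positive components there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, every $\mathbb V$ of trace $k$ and every $G$ of the form (1),*
$$\min\big(\|F_T-G\|_2,\ \|F_T-G\|_\infty\big)\ge c\,n^{-\theta_1}.$$
*If all $nq_i$ are integers, $\theta_1$ may be replaced by $\min(\theta_1,\theta_2)$.*

*(b) For almost every pair $(\mathbf q,\mathbb V)$, with $C=C(\nu)$,*
$$\|F_T-G_\nu\|_2=O(n^{-\theta_1}\log^Cn)$$
*and, if $k\ge2$,*
$$\|F_T-G_\nu\|_\infty=O(n^{-\nu/4}\log^Cn).$$

*(c) For every rational $\mathbf q$ with positive components and almost every $\mathbb V$, the bounds of (b) hold with $\theta_1$ replaced by $\min(\theta_1,\theta_2)$, and $\nu/4$ by $\min(\nu/4,\theta_2)$.*

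For almost every $\mathbb V$, the $L^2$ exponent is thus exact in both the generic and the rational case. In the rational case the uniform exponent is also exact when $\nu\le2k-4$. For example, take eleven equally likely categories, $n$ divisible by $11$, and a typical $\mathbb V$. For $k=10,9,8,7$ the best uniform errors are, up to logarithms, $n^{-1}$, $n^{-3/2}$, $n^{-2}$ and $n^{-5/2}$. Each discarded component gains half an order.

Zhang and Vrbik end [1] by considering an extension to $\frac1{n^2}$ accuracy. Call the $n^{-J}$ correction *valid* if $\|F_T-G_J\|_2=o(n^{-J})$. The theorem shows that it is valid for almost every $(\mathbf q,\mathbb V)$ when
$$\nu(k+1)>4kJ .$$
Otherwise it is valid for none, and no recomputation of the constants in (1) can help. The required numbers of categories are:

| | $k=1$ | $k=2$ | $3\le k\le6$ | $k\ge7$ |
|---|---|---|---|---|
| $1/n$ correction | $p\ge4$ | $p\ge4$ | $p\ge5$ | $p\ge5$ |
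| $1/n^2$ correction | $p\ge6$ | $p\ge7$ | $p\ge8$ | $p\ge9$ |

For fixed rational probabilities, the same alternative holds (almost every $\mathbb V$, or none) with the additional condition $\nu-k\ge2J-1$. Duszak and Vrbik [2] advise against equal probabilities, because of the resulting discreteness. When $p\ge5$, discarding one typical component is enough to make the $\frac1n$ correction valid with them.

Several earlier results are close to ours. For the uncorrected approximation, Esseen [5] proved a uniform error of $O(n^{-k/(k+1)})$, and Götze and Zaitsev [7] proved $O(\frac1n)$ for $k\ge5$. Yarnold [8] isolated the lattice term for Pearson's statistic. Angst and Poly [9] showed that generic discrete distributions admit Edgeworth expansions to a finite order.

The nearest work is that of Dolgopyat and Fernando [10]. They found the typical error $n^{-\nu/2}$, and its limit law, for scalar sums with $\nu+1$ atoms, which corresponds to our $k=1$. At the other end, $k=\nu$, our exponents agree with the mean-square theory of lattice points in ellipsoids [11, 12]. The exponent $\theta_1$ is also what Beck's discrepancy bound for balls [13] suggests for $n^{\nu/2}$ points. That bound, however, needs the center to vary, while here it is fixed. Related counts of projected lattices, with a fixed window, appear in [14]. To our knowledge, the bounds of (a) for every $\mathbb V$, and the exact exponents for $1<k<\nu$, are new.

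Two limitations remain. We have treated only statistics $\mathbf X$ which are linear in the observed frequencies. Also, in the uniform norm our upper and lower exponents match only in the rational case with $\nu\le2k-4$. For $k\ge2$ they otherwise differ by at most $\nu/(4k)$. Already for $k=\nu=2$, closing this gap is a problem of the Gauss circle type.
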